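# Optimal tests for elliptical symmetry with unspecified location: a short proof and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babić, Gelbgras, Hallin and Ley introduced tests of elliptical symmetry that require no knowledge of the center. Their main theorem gives the null distribution and local powers of these tests, and their maximin optimality against generalized skew-elliptical alternatives. We give a short, self-contained proof, including the underlying local asymptotic normality. Its main step is that the estimated residuals are contiguous to the true ones. The statement in their preprint needs a correction: we exhibit a null distribution satisfying its hypotheses under which the rejection probability tends to one along a subsequence. We prove the theorem whenever the actual density has finite Fisher information for location and scatter, or the reference score is stable under small affine perturbations. For Student reference densities, this is the entire original statement.

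## 1. Introduction

### 1.1. Elliptical symmetry about an unknown center

Much of multivariate analysis assumes elliptical symmetry, and a useful test of that assumption must cope with an unknown center, scatter matrix and radial density. Babić, Gelbgras, Hallin and Ley [2] build such a test from a reference radial density $f$. From the sum of the standardized residuals, they subtract the multiple of the $f$-score for location that offsets the estimation of the center.

Their main result, Theorem 4.2 of [2], describes this test under an actual radial density $g$ that may differ from $f$. It rests on a uniform local asymptotic normality (ULAN) result, Theorem 2.1 of [2]. Our numbering and comments refer to the November 2019 preprint; we have not examined the proofs in the journal version.

### 1.2. Earlier arguments

The following work is closest to ours.

(i) In [2], ULAN is derived from Swensen-type conditions and a differentiability lemma of Hallin and Paindaveine [8]. Each estimated quantity is then handled by a separate continuity argument, and the details for power and optimality are left to the reader. Two steps are incorrect. The lemma opening Appendix B treats a weighted $L^p$ norm as unchanged by affine perturbations. The proof of Lemma 4.2 discards two terms of order one separately, although they cancel only in combination.

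(ii) Related tests are studied by Cassart, Hallin and Paindaveine [4] on the line, and by Anastasiou, Ley and Loizidou [1] on the torus. Both papers assume regularity of the actual density. Proposition 2.1 of [1] also passes from quadratic mean differentiability of a symmetric model to that of a skewed one, for continuously differentiable skewing.

(iii) Ruckdeschel [12] characterizes quadratic mean differentiability of multivariate location-scale models. The direct method we use, integration along segments, goes back to Hájek [6].

(iv) Discretizing estimators is Le Cam's device [11], and its combination with contiguity is familiar from Bickel [3] and Kreiss [10]. Approximating a rough score by smooth ones and controlling the error by contiguity comes from the theory of rank tests [7]. General asymptotic linearity results are given in [9, 13]. We borrow these ideas, but prove what we need.

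### 1.3. Goal and organization of the paper

We prove Theorem 2.1 of [2] as stated. Theorem 4.2 of [2] is false as stated, so no proof can cover all of it. We prove all three of its conclusions under Assumption (C) below. That assumption is automatic for Student $f$, the only choice in the numerical work of [2]. For arbitrary $f$, it holds as soon as $g$ has finite Fisher information for location and scatter. The power bound in the optimality statement needs no additional assumption.

Two observations shorten the proof. First, affine maps act on square roots of densities as a strongly continuous group of isometries, which gives differentiability in all parameters in a few lines. Second, under finite Fisher information, any statistic that is negligible at the true residuals is negligible at the estimated ones. This gives all consistency statements at once, and reduces asymptotic linearity to the case of smooth scores.

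Section 2 presents the model and ULAN, Section 3 the main theorem, and Section 4 the counterexample. Section 5 concludes. Proofs are in the Appendices.

## 2. Generalized skew-elliptical families and ULAN

### 2.1. The model

Throughout, $d\ge2$. Let $\mathcal F_1$ be the class of a.e. positive functions $g$ on $(0,\infty)$ such that, for some constant $c_g$, the function $p_g(z)=c_g\,g(|z|)$ is a probability density on $\mathbb R^d$ with identity covariance matrix. Fix a measurable $\Pi:\mathbb R\to[0,1]$ that satisfies $\Pi(-y)=1-\Pi(y)$ and has a derivative $\dot\Pi(0)\neq0$ at zero.

Following [5], write $P^{(n)}_{\theta,\Sigma,\lambda;g}$ for the law of i.i.d. observations $X_1,\dots,X_n$ whose residuals
$$Z_i(\theta,\Sigma)=\Sigma^{-1/2}(X_i-\theta)$$
have density $2p_g(z)\Pi(\lambda^\top z)$. Elliptical symmetry corresponds to $\lambda=0$. We put $\vartheta=(\theta,\Sigma,0)$ and $Z_i=Z_i(\theta,\Sigma)$. Unless otherwise indicated, $Z$ has density $p_g$, and $Ev$ means $E[v(Z)]$.

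### 2.2. Notation and assumptions

A *radial field* is a map $v(z)=a(|z|)z/|z|$ with $a$ locally absolutely continuous on $(0,\infty)$. It is odd. Its Jacobian matrix $\nabla v$ has trace
$$\operatorname{div}v=a'(r)+(d-1)a(r)/r,\qquad r=|z|.$$

The Sobolev conditions of [2] amount to the following.

**Assumption (A1).** The function $g^{1/2}$ is locally absolutely continuous on $(0,\infty)$. With $\varphi_g=-2(g^{1/2})'/g^{1/2}$ and $s_g(z)=\varphi_g(|z|)z/|z|$, the information $\mathcal I_g=E|s_g|^2$ is finite.

**Assumption (A2).** The information $\mathcal J_g=E[|z|^2|s_g|^2]$ is finite.

For an invertible affine map $Tz=Az-t$, put $B=A-I$, $\|T-I\|=\|B\|+|t|$, and
$$p_{T,\lambda}(z)=2|\det A|\,p_g(Tz)\,\Pi(\lambda^\top Tz).$$
The map that sends $Z_i(\theta,\Sigma)$ to $Z_i(\tilde\theta,\tilde\Sigma)$ has
$$A=\tilde\Sigma^{-1/2}\Sigma^{1/2},\qquad t=\tilde\Sigma^{-1/2}(\tilde\theta-\theta).\tag{2.1}$$
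For this $T$, the density of $Z_i(\theta,\Sigma)$ under $P^{(n)}_{\tilde\theta,\tilde\Sigma,\lambda;g}$ is $p_{T,\lambda}$.

### 2.3. Uniform local asymptotic normality

**Lemma 2.1.** *Let $g\in\mathcal F_1$ satisfy (A1) and (A2). As $(T,\lambda)\to(I,0)$, we have, in $L^2(\mathbb R^d)$,*
$$p_{T,\lambda}^{1/2}=p_g^{1/2}\Big\{1+\tfrac12\big[t^\top s_g+\operatorname{tr}B-s_g^\top Bz+2\dot\Pi(0)\lambda^\top z\big]\Big\}+o(\|T-I\|+|\lambda|).$$
*For $T=I$, the expansion holds for every $g\in\mathcal F_1$.*

For $\tau=(\tau_1,\tau_2,\tau_3)$, with $\tau_2$ a symmetric matrix, let $H=\Sigma^{-1/2}\tau_2\Sigma^{-1/2}$ and
$$\ell_\tau(z)=\tau_1^\top\Sigma^{-1/2}s_g(z)+\tfrac12\operatorname{tr}\big[H(z\,s_g(z)^\top-I)\big]+2\dot\Pi(0)\tau_3^\top z .$$

**Theorem 2.1.** *Let $g\in\mathcal F_1$ satisfy (A1) and (A2). Let $\vartheta_n=(\theta_n,\Sigma_n,0)=\vartheta+O(n^{-1/2})$, and let $\tau^{(n)}$ be bounded. Under $P^{(n)}_{\vartheta_n;g}$,*
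$$\log\frac{dP^{(n)}_{\vartheta_n+n^{-1/2}\tau^{(n)};g}}{dP^{(n)}_{\vartheta_n;g}}=n^{-1/2}\sum_{i=1}^n\ell_{\tau^{(n)}}\big(Z_i(\theta_n,\Sigma_n)\big)-\tfrac12E\ell_{\tau^{(n)}}^2+o_P(1).$$
*For fixed $\tau$, the normalized sum is asymptotically centered normal, with variance*
$$\begin{aligned}E\ell_\tau^2={}&\frac{\mathcal I_g}{d}\tau_1^\top\Sigma^{-1}\tau_1+4\dot\Pi(0)\tau_1^\top\Sigma^{-1/2}\tau_3+4\dot\Pi(0)^2|\tau_3|^2\\&+\frac{\mathcal J_g\,[2\operatorname{tr}H^2+(\operatorname{tr}H)^2]}{4d(d+2)}-\frac{(\operatorname{tr}H)^2}{4}.\end{aligned}$$

This is Theorem 2.1 of [2], with the central sequence and information matrix written as a linear and a quadratic form in $\tau$. Replacing $\Sigma$ by $\Sigma_n$ in the coefficients of $\ell_\tau$, as in [2], changes the expansion by $o_P(1)$. See Appendix A for the proofs.

## 3. Optimal semiparametric tests: unspecified $\theta$

### 3.1. The test

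Fix a reference density $f\in\mathcal F_1$ satisfying (A1) and (A2), and put $s=s_f$. As in [2], $f$ is not Gaussian. Let $\mathcal F_{1;f}$ consist of the $g\in\mathcal F_1$ under which $E|s|^{2+\epsilon}<\infty$ for some $\epsilon>0$, and $\operatorname{div}s$ is integrable with mean
$$K=K_{f,g}=E\operatorname{div}s\ne0.$$
This definition presupposes the first half of the next assumption.

**Assumption (A3).** The function $\varphi_f$ is locally absolutely continuous on $(0,\infty)$, and $f\in\mathcal F_{1;f}$.

In [2], (A3) also requires $f^{1/2}\in W^{2,2}(r^{d-1}dr)$, which our proof does not use.

**Assumption (B).** Under the null distribution considered, $(\hat\theta,\hat\Sigma)=(\theta,\Sigma)+O_P(n^{-1/2})$. The number of possible values of $(\hat\theta,\hat\Sigma)$ in any ball of radius $O(n^{-1/2})$ about $(\theta,\Sigma)$ is bounded.

Write $\hat Z_i=Z_i(\hat\theta,\hat\Sigma)=\hat TZ_i$, where $\hat Tz=\hat Az-\hat t$ is given by (2.1). Denote by $M_nv$ and $\hat M_nv$ the averages of the $v(Z_i)$ and of the $v(\hat Z_i)$. The statistic $Q_f^{\ddagger(n)}$ of [2] is
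$$Q_n=\frac{nd\,|\hat M_n\hat\psi|^2}{\hat M_n|\hat\psi|^2},\qquad \hat\psi(z)=z-\frac d{\hat K}s(z),\qquad \hat K=\hat M_n\operatorname{div}s .$$
The test $\phi_n^\ddagger$ rejects when $Q_n$ exceeds the $(1-\alpha)$-quantile $q$ of $\chi^2_d$. We also put
$$\psi(z)=z-\frac dK s(z),\qquad \alpha_{f,g}=E[z^\top s],\qquad \gamma_{f,g}=E|\psi|^2 .$$
Here $\gamma_{f,g}>0$, since $\psi=0$ a.e. would make $f$ Gaussian.

Call a radial field $v$ *stable* under $g$ if $E|v|^2+E\|\nabla v\|<\infty$ and
$$E|v(TZ)-v(Z)|^2+E\|\nabla v(TZ)-\nabla v(Z)\|\to0\quad\text{as }T\to I .$$

**Assumption (C).** At least one of the following holds:

- (C1) $g$ satisfies (A1) and (A2);
- (C2) $s$ is stable under $g$.

The derivation in [2] implicitly uses conditions of both kinds: it works with the $g$-based central sequence, and it invokes continuity in mean. Either one suffices here.

By dominated convergence, (C2) holds if $s\in C^1(\mathbb R^d)$ and $|s|^2+\|\nabla s\|\le C(1+|z|^\rho)$ for some $\rho\ge0$ with $E|Z|^\rho<\infty$. Hence (C) holds for **every** $g\in\mathcal F_{1;f}$ in each of these cases:

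- $f$ is a Student density ($\rho=0$);
- more generally, $\nabla s$ is bounded and continuous ($\rho=2$);
- $f(r)=\exp(-cr^\beta)$ with $\beta>2$ ($\rho=2\beta-2$).

### 3.2. Estimated residuals

In this subsection, probabilities are taken under $P^{(n)}_{\vartheta;g}$. Call a deterministic sequence $T_n$ *local* if $\|T_n-I\|=O(n^{-1/2})$.

**Lemma 3.1.** *Let (B) hold.*

*(i) If random variables $\xi_n(T)$ satisfy $\xi_n(T_n)=o_P(1)$ for every local sequence, then $\xi_n(\hat T)=o_P(1)$.*

*(ii) Under (C1), $S_n(Z_1,\dots,Z_n)=o_P(1)$ implies $S_n(\hat Z_1,\dots,\hat Z_n)=o_P(1)$, for any measurable functions $S_n$.*

**Lemma 3.2.** *Let $g\in\mathcal F_1$ satisfy (A1). If $v$ is a radial field with $E|v|^2+E|\operatorname{div}v|<\infty$, then $E\operatorname{div}v=E[v^\top s_g]$.*

**Lemma 3.3.** *Let $g\in\mathcal F_{1;f}$, and let (B) and (C) hold. Then*

*(i) $\hat M_nv=Ev+o_P(1)$ for $v=\operatorname{div}s$, $|z|^2$, $z^\top s$ and $|s|^2$;*

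*(ii) $\sqrt n\,\hat M_ns=\sqrt n\,M_ns-(K/d)\sqrt n\,\hat t+o_P(1)$.*

### 3.3. Validity, local powers, and optimality

Let $\pi(x)$ be the probability that a $\chi^2_d$ variable with non-centrality parameter $x$ exceeds $q$.

**Theorem 3.1.** *Let $f\in\mathcal F_1$ be non-Gaussian and satisfy (A1)–(A3). Let $g\in\mathcal F_{1;f}$, and let (B) and (C) hold. Then, for all $\theta$, $\Sigma$ and $\Pi$:*

*(i) Under $P^{(n)}_{\vartheta;g}$, $Q_n$ is asymptotically $\chi^2_d$, so $\phi_n^\ddagger$ has asymptotic level $\alpha$.*

*(ii) Under $P^{(n)}_{\theta,\Sigma,n^{-1/2}\tau_3^{(n)};g}$ with $\tau_3^{(n)}\to\tau_3$, $Q_n$ is asymptotically $\chi^2_d$ with non-centrality parameter*
$$4\dot\Pi(0)^2\,d\,\gamma_{f,g}^{-1}\,(1-\alpha_{f,g}/K_{f,g})^2\,|\tau_3|^2 .$$

*(iii) The test is locally and asymptotically maximin against skew-$f$ alternatives. Precisely, take $g=f$, for which (C1) holds, and write $E_\tau$ for expectation under $P^{(n)}_{\vartheta+n^{-1/2}\tau;f}$. Let $\delta>0$, and let $\mathcal A=\{\tau:|\tau_3|\ge\delta,\ \|\tau\|\le L\}$ with $L$ sufficiently large. Every sequence of tests with $\limsup_nE_0\phi_n\le\alpha$ satisfies*
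$$\limsup_n\,\inf_{\tau\in\mathcal A}E_\tau\phi_n\ \le\ \lim_n\,\inf_{\tau\in\mathcal A}E_\tau\phi_n^\ddagger=\pi(\omega^2\delta^2),$$
*where $\omega=2\dot\Pi(0)(1-d/\mathcal I_f)^{1/2}$.*

The competitors in (iii) need the correct level at only one null distribution. They therefore include all tests with asymptotic level $\alpha$ under the null hypothesis of [2]. See Appendix B for the proofs.

## 4. The pitfalls of irregular radial densities

Theorem 4.2 of [2] is Theorem 3.1 without Assumption (C). That assumption cannot simply be dropped.

**Proposition 4.1.** *Let $d=3$. There exist a smooth non-Gaussian $f\in\mathcal F_1$ satisfying (A1)–(A3) in the form given in [2], a $g\in\mathcal F_{1;f}$ with finite fourth moments, and perfect squares $n_k\to\infty$ with the following property. Under $P^{(n)}_{0,I,0;g}$, the statistic $Q_n$ computed with $(n^{-1/2}e_1,I)$ in place of $(\hat\theta,\hat\Sigma)$ tends to infinity in probability along $n_k$.*

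The proof is in Appendix C. The density $g$ has thin shells just inside radii at which $\varphi_f$ climbs steeply. A shift of order $n^{-1/2}$ carries many observations across the climb, but none onto it. The sum of the scores registers this change, while $\hat K$ does not.

Now round the sample mean and covariance matrix entrywise to the grid $n^{-1/2}\mathbb Z$. These estimators satisfy (B) under $g$. By the central limit theorem, they equal $(n^{-1/2}e_1,I)$ with probability bounded away from zero along $n_k$. Thus $Q_n$ is not even tight.

Alternatively, use Hodges' device. Take any estimators satisfying (B), and replace them by $(n^{-1/2}e_1,I)$ whenever they lie within $n^{-1/4}$ of $(0,I)$. Assumption (B) is preserved, and the null rejection probability tends to one along $n_k$.

Affine equivariance of the estimators is also requested in Section 2.3 of [2]. It cannot be added to the hypotheses of the theorem: a translation-equivariant $\hat\theta$ takes every value, which contradicts (B).

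## 5. Conclusion

The tests of [2] have the announced level, local powers and optimality when either the actual density or the reference score is regular in the sense of (C). If both are irregular, the level can fail completely. We do not claim that (C) is the weakest possible condition.

## Appendix A: Proofs of Lemma 2.1 and Theorem 2.1

We use two textbook results of Le Cam.

**(L1)** ([14], Theorem 7.2 and Example 6.5.) Suppose that densities $p_\zeta$, indexed by a neighborhood of $0\in\mathbb R^k$, satisfy $p_\zeta^{1/2}=p_0^{1/2}(1+\frac12\zeta^\top\dot\ell)+o(|\zeta|)$ in $L^2$. Then $\dot\ell$ is centered and square-integrable under $p_0$. For bounded $h_n$, under $p_0$,
$$\sum_{i=1}^n\log\frac{p_{h_n/\sqrt n}}{p_0}(Z_i)=n^{-1/2}\sum_{i=1}^nh_n^\top\dot\ell(Z_i)-\tfrac12E(h_n^\top\dot\ell)^2+o_P(1),$$
and the two sequences of product laws are mutually contiguous. (Bounded $h_n$ reduce to convergent ones by passing to subsequences.)

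**(L2)** ([14], Theorem 6.6 and Example 6.7.) Let $P_n'$ be contiguous to $P_n$, and let $(Y_n,dP_n'/dP_n)$ converge in law to $(Y,\Lambda)$ under $P_n$. Then $E_{P_n'}h(Y_n)\to E[h(Y)\Lambda]$ for bounded continuous $h$. If $(Y,\log\Lambda)$ is normal, the limit law of $Y_n$ under $P_n'$ is that of $Y+\operatorname{Cov}(Y,\log\Lambda)$.

We also integrate along segments. On a segment avoiding the origin, $|z|$ is smooth and has at most one critical point. So if $a$ is locally absolutely continuous on $(0,\infty)$, then $a(|z|)$ and $a(|z|)z/|z|$ are absolutely continuous along the segment and obey the chain rule.

For $T$ near $I$, put $T_y=I+y(T-I)$, $0\le y\le1$. The segment from $z$ to $Tz$ meets the origin only if $z$ lies on the curve $y\mapsto T_y^{-1}0$. This curve is a null set, since $d\ge2$.

**Proof of Lemma 2.1.** The operators $V_Tv=|\det A|^{1/2}\,v\circ T$ are isometries of $L^2(\mathbb R^d)$. As $T\to I$, we have $V_Tv\to v$ for continuous compactly supported $v$, hence for all $v\in L^2$. Put $u=p_g^{1/2}$ and $u_\lambda=u\,(2\Pi(\lambda^\top z))^{1/2}$, so that $p_{T,\lambda}^{1/2}=V_Tu_\lambda$.

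Write $(2\Pi(y))^{1/2}=1+\dot\Pi(0)y+y\,\epsilon(y)$, where $\epsilon$ is bounded and tends to zero at $0$. Since $|z|u\in L^2$, dominated convergence gives
$$u_\lambda-u=\dot\Pi(0)\lambda^\top z\,u+o(|\lambda|).$$
This settles the case $T=I$. By the properties of $V_T$, the same expansion holds for $V_Tu_\lambda-V_Tu$ as $(T,\lambda)\to(I,0)$.

It remains to expand $V_Tu$. We have $\nabla u=-\frac12s_gu$, so (A1) and (A2) put all $\partial_ju$ and $z_k\partial_ju$ in $L^2$. Since $Tz-z=(I+yB)^{-1}(BT_yz-t)$, almost every $z$ satisfies
$$u(Tz)-u(z)=\int_0^1\nabla u(T_yz)^\top(I+yB)^{-1}(BT_yz-t)\,dy .$$
The integrand is a linear combination of the functions $(\partial_ju)\circ T_y$ and $(z_k\partial_ju)\circ T_y$, with coefficients $O(\|T-I\|)$. Replacing $T_y$ and $(I+yB)^{-1}$ by the identity therefore changes it by $o(\|T-I\|)$ in $L^2$, uniformly in $y$. By Minkowski's inequality,
$$u\circ T=u-\tfrac12u\,s_g^\top(Bz-t)+o(\|T-I\|).$$
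Multiply by $|\det A|^{1/2}=1+\frac12\operatorname{tr}B+O(\|B\|^2)$ to conclude. ∎

**Proof of Theorem 2.1.** The residuals $Z_i(\theta_n,\Sigma_n)$ have density $p_g$ under the null. Under the alternative, they have density $p_{T_n,\lambda_n}$, with $\lambda_n=n^{-1/2}\tau_3^{(n)}$ and $T_n$ given by (2.1) at the base point $(\theta_n,\Sigma_n)$. The sequence $\sqrt n\,B_n$ is bounded, and
$$\sqrt n\,t_n=\Sigma^{-1/2}\tau_1^{(n)}+o(1),\qquad \sqrt n\,(B_n+B_n^\top)=-H^{(n)}+o(1).$$
The second relation follows from $A_n^\top A_n=(I+n^{-1/2}\Sigma_n^{-1/2}\tau_2^{(n)}\Sigma_n^{-1/2})^{-1}$.

Since $zs_g^\top$ is symmetric, $\operatorname{tr}B-s_g^\top Bz=\frac12\operatorname{tr}[(B+B^\top)(I-zs_g^\top)]$. Lemma 2.1 and (L1) now give the expansion, and the central limit theorem gives asymptotic normality.

The score is centered, so $E[zs_g^\top]=I$. The variance formula follows from this identity, the orthogonality of odd and even functions, and the moments $E[UU^\top]=I/d$ and $E(U^\top HU)^2=[2\operatorname{tr}H^2+(\operatorname{tr}H)^2]/[d(d+2)]$ of a uniform direction $U$. ∎

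## Appendix B: Proofs of Lemmas 3.1–3.3 and Theorem 3.1

**Proof of Lemma 3.1.** (i) Fix $\epsilon>0$. By (B), there are sets $\mathcal T_n$ of at most $N$ maps, all within $O(n^{-1/2})$ of $I$, such that eventually $P(\hat T\notin\mathcal T_n)\le\epsilon$. Then
$$P(|\xi_n(\hat T)|>\epsilon)\le\epsilon+N\max_{T\in\mathcal T_n}P(|\xi_n(T)|>\epsilon).$$
The maximum tends to zero, because the maximizers form a local sequence.

(ii) For local $T_n$, the vectors $T_nZ_i$ are i.i.d. with density $p_{T_n^{-1},0}$. By Lemma 2.1 and (L1), their joint law is contiguous to that of the $Z_i$. Hence $S_n(T_nZ_1,\dots,T_nZ_n)=o_P(1)$, and (i) applies. ∎

**Proof of Lemma 3.2.** Write $v(z)=a(|z|)z/|z|$ and $w(r)=r^{d-1}a(r)g(r)$. Both $w$ and
$$w'=r^{d-1}g\,\big[a'+(d-1)a/r-a\varphi_g\big]$$
are integrable on $(0,\infty)$. Hence $w(\infty)=0$ and $w(0+)$ exists. The claim is $\int w'=0$, that is, $w(0+)=0$.

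Let $G(r)=1+\int_r^1y^{1-d}dy$. By (A1) and the Cauchy–Schwarz inequality applied to $\int_r^1(g^{1/2})'$, we have $g\le CG$ on $(0,1)$. Thus
$$\int_0^1w^2\,\frac{|G'|}G\,dr\le C\int_0^1a^2g\,r^{d-1}dr<\infty .$$
But $\int_0^1|G'|/G=\log G(0+)=\infty$, since $d\ge2$. So $w(0+)=0$. ∎

**Proof of Lemma 3.3.** (i) The law of large numbers gives $M_nv-Ev=o_P(1)$. Under (C1), apply Lemma 3.1(ii). Under (C2), each of the four functions satisfies $E|v(TZ)-v(Z)|\to0$ as $T\to I$. Markov's inequality and Lemma 3.1(i) then give $\hat M_nv-M_nv=o_P(1)$.

(ii) We must show that $D_n(s)=o_P(1)$, where
$$D_n(v)=\sqrt n\,(\hat M_nv-M_nv)+d^{-1}(E\operatorname{div}v)\sqrt n\,\hat t .$$
First let $v$ be a stable radial field, and let $T_n$ be local. Then
$$\begin{aligned}\sqrt n\,M_n(v\circ T_n-v)={}&\sqrt n\,M_n\big[v(A_nz)-v(z)\big]\\&-\Big(\int_0^1M_n\big[\nabla v(A_nz-yt_n)\big]dy\Big)\sqrt n\,t_n .\end{aligned}$$
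The first term is centered because $v$ is odd, and its variance tends to zero by stability. Again by stability, the integral differs from $M_n\nabla v$ by $o(1)$ in $L^1$. Moreover, $M_n\nabla v$ tends in probability to $E\nabla v$, which equals $d^{-1}(E\operatorname{div}v)I$ by spherical symmetry. Lemma 3.1(i) yields $D_n(v)=o_P(1)$. This settles case (C2).

Under (C1), choose smooth compactly supported radial fields $v_k$ with $E|s-v_k|^2\to0$. They are stable, so $D_n(v_{k_n})=o_P(1)$ if $k_n\to\infty$ slowly enough. Put $\rho_n=s-v_{k_n}$. Then:

- $\sqrt n\,M_n\rho_n=o_P(1)$, since it is centered with second moment $E|\rho_n|^2\to0$;
- $\sqrt n\,\hat M_n\rho_n=o_P(1)$, by Lemma 3.1(ii);
- $E\operatorname{div}\rho_n=E[\rho_n^\top s_g]\to0$, by Lemma 3.2.

Hence $D_n(s)=D_n(v_{k_n})+D_n(\rho_n)=o_P(1)$. ∎

**Proof of Theorem 3.1.** (i) By Lemma 3.3(i), $\hat K\to K$ and $\hat M_n|\hat\psi|^2\to\gamma_{f,g}$ in probability. Since $\hat Z_i=\hat AZ_i-\hat t$,
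$$\sqrt n\,\hat M_nz=\sqrt n\,M_nz-\sqrt n\,\hat t+o_P(1).$$
Subtract $d/\hat K$ times the expansion in Lemma 3.3(ii), whose terms are all $O_P(1)$. The terms in $\hat t$ cancel up to $o_P(1)$, leaving $\sqrt n\,\hat M_n\hat\psi=\sqrt n\,M_n\psi+o_P(1)$. Therefore
$$Q_n=|W_n|^2+o_P(1),\qquad W_n=(nd/\gamma_{f,g})^{1/2}M_n\psi .\tag{B.1}$$
The field $\psi$ is centered with covariance $(\gamma_{f,g}/d)I$, so $W_n$ is asymptotically standard normal.

(ii) By the case $T=I$ of Lemma 2.1 and (L1), the alternatives are contiguous, with score $2\dot\Pi(0)\tau_3^\top z$. So (B.1) persists. We have $E[\psi z^\top]=(1-\alpha_{f,g}/K)I$. By (L2), $W_n$ is asymptotically normal with identity covariance and mean
$$2\dot\Pi(0)(d/\gamma_{f,g})^{1/2}(1-\alpha_{f,g}/K)\,\tau_3 .$$

(iii) Let $g=f$. Lemma 3.2, applied to $s$ and to $z$, gives $K=\mathcal I_f$ and $\alpha_{f,f}=d$. Hence
$$E[\psi s^\top]=0,\qquad E[\psi\psi^\top]=E[\psi z^\top]=(1-d/\mathcal I_f)I .$$
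The scatter part of $\ell_\tau$ is even, so it is orthogonal to $\psi$. By Theorem 2.1 and (L2), $W_n$ is asymptotically $\mathcal N(\omega\tau_3,I)$ along any sequence $\tau^{(n)}\to\tau$. By (B.1) and contiguity, the power of $\phi_n^\ddagger$ tends to $\pi(\omega^2|\tau_3|^2)$. Since $\mathcal A$ is compact and $\pi$ is increasing, the equality in (iii) follows.

For the inequality, we average over a sphere, as in Wald [15]. For a unit vector $e$, let
$$\tau(e)=\delta\,\big(-2\dot\Pi(0)(d/\mathcal I_f)\Sigma^{1/2}e,\ 0,\ e\big).$$
For large $L$, all these points lie in $\mathcal A$. Since $\ell_{\tau(e)}=2\dot\Pi(0)\delta\,e^\top\psi$, the log-likelihood ratio is $\omega\delta\,e^\top W_n-\omega^2\delta^2/2+o_P(1)$.

Take a subsequence that attains the $\limsup$ in (iii) and along which $(\phi_n,W_n)$ converges in law under the null, say to $(\phi,W)$. Then $0\le\phi\le1$, $E\phi\le\alpha$, and $W$ is standard normal. By (L2), for every $e$,
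$$E_{\tau(e)}\phi_n\to E\big[\phi\exp(\omega\delta\,e^\top W-\omega^2\delta^2/2)\big].$$
Average over uniform $e$. By bounded convergence, the $\limsup$ in (iii) is at most $E[\phi F(|W|)]$, where $F(|W|)$ is the average of the exponential. The function $F$ is increasing, being a positive mixture of hyperbolic cosines.

With $\phi^*=\mathbf 1\{|W|^2>q\}$, we thus have $(\phi^*-\phi)\big(F(|W|)-F(\sqrt q)\big)\ge0$. Taking expectations and using $E\phi\le\alpha=E\phi^*$ gives
$$E[\phi F(|W|)]\le E[\phi^*F(|W|)]=\pi(\omega^2\delta^2).\qquad∎$$

## Appendix C: Proof of Proposition 4.1

*The reference density.* Let $m_k=2^{3^k}$ for $k\ge1$. Choose a smooth $\eta:(0,\infty)\to[0,1]$ that vanishes outside $\bigcup_k[m_k,m_k+2]$, equals $1$ on each $[m_k+m_k^{-14},m_k+1]$, and satisfies $|\eta'(r)|\le Cr^{14}$. Put
$$b(z)=\eta(|z|)\frac z{|z|},\qquad f(r)=\exp\Big(-c\int_0^r(y+\eta(y))\,dy\Big),$$
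so that $s=c(z+b)$. The second moment of $p_f$ varies continuously from $\infty$ to $0$ as $c$ runs through $(0,\infty)$. Choose $c$ so that $f\in\mathcal F_1$.

The tails of $f$ are at most Gaussian, and $s$ and $\nabla s$ are polynomially bounded. Hence all integrability conditions in (A1)–(A3) hold, including the $W^{2,2}$ condition. Lemma 3.2 gives $K_{f,f}=\mathcal I_f>0$.

*The actual density.* With probability $m_k^{-5}$, let $Z$ be spherical with radius uniform on $[m_k-2m_k^{-7},\,m_k-m_k^{-7}]$; call this shell $k$. With the remaining probability $p_0$, let $Z$ be distributed as $N\sim\mathcal N(0,\sigma^2I)$. Choose $\sigma$ so that $E|Z|^2=3$, which is possible since $\sum m_k^{-3}<1$.

The resulting $g$ is positive and has finite fourth moments. The field $b$ vanishes near every shell. So $\operatorname{div}b$ is integrable, and Gaussian integration by parts gives
$$\kappa:=E\operatorname{div}b=p_0\,\sigma^{-2}E\big[|N|\,\eta(|N|)\big]>0 .$$
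Thus $K=c(3+\kappa)\ne0$, and $g\in\mathcal F_{1;f}$.

*The statistic.* Write $m=m_k$, $n=n_k=m^{12}$, $\varepsilon=n^{-1/2}=m^{-6}$, and $Y_i=Z_i-\varepsilon e_1$. With $\hat\kappa=n^{-1}\sum_i\operatorname{div}b(Y_i)$, we have $\hat\psi=(\hat\kappa z-3b)/(3+\hat\kappa)$. Therefore, provided $\hat\kappa\ne-3$,
$$Q_n=\frac{3\,\big|\sum_i\big(\hat\kappa Y_i-3b(Y_i)\big)\big|^2}{\sum_i\big|\hat\kappa Y_i-3b(Y_i)\big|^2}.\tag{C.1}$$
We examine the components of the mixture as $k\to\infty$.

(a) The expected number of observations from shells $j>k$ is $O(m^{-3})$.

(b) For an observation from a shell $j<k$, we have $\varepsilon<m_j^{-7}$, so $m_j-1<|Y_i|<m_j$. Both $b$ and $\operatorname{div}b$ vanish there.

(c) The Gaussian observations contribute $\kappa+o_P(1)$ to $\hat\kappa$, by dominated convergence and the law of large numbers. They contribute $O_P(m^6)$ to $\sum_ib(Y_i)$, because $b$ is bounded and $Eb(N-\varepsilon e_1)=O(\varepsilon)$.

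(d) Consider shell $k$. In dimension three, $Z_{i1}/|Z_i|$ is uniform on $[-1,1]$. Given $|Z_i|=r$, the variable $|Y_i|$ therefore has density $y/(2r\varepsilon)\le1/\varepsilon$ on $[r-\varepsilon,r+\varepsilon]$. The probability that some such $|Y_i|$ falls in $[m,m+m^{-14}]$ is at most $n\,m^{-5}m^{-14}/\varepsilon=1/m$. Outside that event, $0\le\operatorname{div}b(Y_i)\le2/m$ for all observations from this shell. They thus contribute $o_P(1)$ to $\hat\kappa$.

(e) For shell $k$, the first coordinate of $b(Y_i)$ is never positive, since $|Y_i|>m>|Z_i|$ forces $Z_{i1}<\varepsilon/2$. If $Z_{i1}\le-|Z_i|/2$, then $|Y_i|\ge|Z_i|+\varepsilon/2>m+m^{-14}$, and that coordinate is at most $-1/2$. The number of such observations is binomial with mean $m^7/4$.

It follows that $\hat\kappa\to\kappa>0$ in probability, and that $|\sum_ib(Y_i)|\ge m^7/9$ with probability tending to one. Since $\sum_iY_i=O_P(m^6)$, the numerator of (C.1) exceeds a positive multiple of $m^{14}$ with probability tending to one. The denominator is $O_P(m^{12})$. Hence $Q_{n_k}\to\infty$ in probability. ∎
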